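# A derivative-free method with fractional memory and a sharp asymmetry threshold for bi-Lipschitz nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much symmetry is needed to solve $F(x)=0$ from values of $F$ at a cost independent of the dimension. Let $F$ be bi-Lipschitz with constants $\mu\le L$, put $\kappa=L/\mu$, and let $F$ be the sum of an unknown gradient and an unknown remainder $R$. No monotonicity or differentiability of $F$ is assumed. If $R$ has Lipschitz constant at most $q\mu$ with $q<1$, a new method, given $\mu$, $L$ and $q$, reaches relative residual $\varepsilon$ from any starting point in $O_q(\kappa^2\log(1/\varepsilon))$ evaluations. For $q=1$ no dimension-independent bound exists, even for randomized methods. Under the weaker condition that the increments of $R$ are at most $q<1$ times those of $F$, the cost is still polynomial in $\kappa$. The optimal exponent then lies between $\pi/(2\arccos q)$ and twice that number.

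**Keywords:** nonlinear equations; nonsymmetric Jacobian; derivative-free method; global convergence; evaluation complexity

**Mathematics Subject Classification:** 65H10, 65Y20, 90C56

## 1. Introduction

We consider the system

$$F(x)=0,\qquad x\in\mathbb R^N, \tag{1.1}$$

where only values of $F:\mathbb R^N\to\mathbb R^N$ can be computed, and

$$\mu\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|\quad\text{for all }x,y,\qquad \kappa=L/\mu. \tag{1.2}$$

The system is called symmetric if $F$ is a gradient. For smooth $F$ this means that the Jacobian $J$, which may be indefinite, equals $J^T$. The gradient of $f=\frac12\|F\|^2$ can then be approximated with one extra evaluation:

$$\frac{F(x+\alpha F(x))-F(x)}{\alpha}\approx J(x)F(x)=\nabla f(x). \tag{1.3}$$

Li and Fukushima [1] based a globally and superlinearly convergent BFGS method on (1.3), and Zhou [2] gave a modified method of this type. Zhang et al. [3] combine (1.3) with a new secant equation and a Wolfe line search. They also report good results on a nonsymmetric system, where the identity in (1.3) is not available. Abernethy et al. [4] obtain linear rates for descent on $f$ when the Jacobian is Lipschitz. Su et al. [5] recently proved a global, dimension-independent bound for uniformly nondegenerate symmetric systems, with no modulus of continuity for $J$.

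More is known about nonsymmetric *linear* systems. Potential theory describes the rates of Krylov methods [6], and Nemirovsky [7] proved lower bounds for general methods. Dereziński et al. [8] show that, without the transpose, even well-conditioned systems need a number of products that grows with $N$. Chen et al. [9] use Green's functions to study transpose-free methods under an angular gap in the spectrum.

This leaves the question of how far a nonlinear indefinite system can depart from symmetry and remain solvable at a dimension-independent cost. We measure the departure as follows.

**Assumption A.** Let $0<\mu\le\rho\le L$ and $0<q<1$. The map $F$ satisfies (1.2), and there is $\varphi\in C^1(\mathbb R^N)$ such that $R=F-\nabla\varphi$ satisfies

$$\|R(x)-R(y)\|\le\min\{q\|F(x)-F(y)\|,\ \rho\|x-y\|\}\quad\text{for all }x,y. \tag{1.4}$$

A method is given $\mu,L,\rho,q$, but has no access to $\varphi$, $\nabla\varphi$ or $R$. For $\rho=L$ the second bound in (1.4) is redundant, and the first is the nearness condition of Campanato [10].

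Put $\beta=\pi/(2\arccos q)$. Let $\mathcal N(\varepsilon)$ be the least number of evaluations that suffices, in all dimensions, to reduce the residual by the factor $\varepsilon\le\frac12$ under Assumption A. Theorems 1 and 2 show that, for $\kappa\ge2$ and every $\beta'>\beta$,

$$c_q\,\frac L\rho\Big(\frac\rho\mu\Big)^{\beta}\ \le\ \frac{\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\ \le\ C_{q,\beta'}\Big[\frac L\rho\Big(\frac\rho\mu\Big)^{\beta'}\Big]^2 . \tag{1.5}$$

The two extreme values of $\rho$ are of particular interest.

- **$\rho=\mu$.** A remainder with Lipschitz constant $q\mu<\mu$ allows a bound of order $\kappa^2\log(1/\varepsilon)$. At Lipschitz constant $\mu$, no dimension-independent bound exists (Theorem 3).
- **$\rho=L$.** This covers every map satisfying (1.2) that is a gradient followed by an unknown strongly monotone Lipschitz map (Remark 1). The cost is polynomial in $\kappa$, and the optimal exponent has exact order $(1-q)^{-1/2}$ as $q\to1$.

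The upper bound is the main contribution. We know of no earlier dimension-independent bound for either class, and we claim no novelty for the symmetric case $R=0$. The lower bounds adapt known arguments for linear systems.

Section 2 constructs the equation that defines the method. Section 3 gives its properties and the algorithm. Global convergence is proved in section 4, and the lower bounds in section 5. Section 6 concludes.

## 2. New probing equation

The quotient (1.3) can fail under Assumption A. Let $F$ be the rotation of $\mathbb R^2$ through an angle $\psi\in(\pi/4,\pi/2)$, and let $\varphi(x)=\frac12\|x\|^2\cos\psi$. Then $R$ has Lipschitz constant $\sin\psi<1=\mu$. However, $\langle\nabla f,JF\rangle=\|F\|^2\cos2\psi$, so $-JF$ is an ascent direction.

We keep the difference of two values of $F$, but choose the *probe* $v_k$ differently:

$$y_k=F(x_k+v_k)-F(x_k),\qquad x_{k+1}=x_k-\tau y_k. \tag{2.1}$$

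Write $G=\nabla\varphi$, $F_k=F(x_k)$ and $G_k=G(x_k)$. By (1.4), the increments between any two points satisfy

$$\langle\Delta G,\Delta F\rangle\ge(1-q)\|\Delta F\|^2,\qquad\|\Delta G\|\le2\|\Delta F\|. \tag{2.2}$$

So (2.1) is a descent step for $x\mapsto\varphi(x+v_k)-\varphi(x)$. This will force the sum $\sum_k\langle v_k,G_k-G_{k-1}\rangle$ to be very negative unless the probes are small. We design $v_k$ so that the sum cannot be very negative, although $G$ is never observed, and so that small probes imply a small residual.

Let $\theta=\arccos q$ and fix $\sigma\in(0,2\theta/\pi)=(0,1/\beta)$. Define

$$\theta_0=\frac{\pi\sigma}2,\quad\theta_1=\frac{\theta_0+\theta}2,\quad\eta=\frac13\Big(1-\frac q{\cos\theta_1}\Big),\quad c=\cos\theta_0\,\big(\sin(\theta_1-\theta_0)\big)^{\sigma/(1-\sigma)} .$$

These numbers depend only on $q$ and $\sigma$, and satisfy $0<\eta\le(1-q)/3$ and $0<c\le\cos\theta_0$. Set

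$$\tau=\frac{1-q}{4L},\qquad\alpha=\frac{\eta}{6L},\qquad\nu=\frac{\rho^2}{cL^2},\qquad b=\nu^{1-\sigma}, \tag{2.3}$$

$$\ell_0=1+b,\qquad\ell_n=b\prod_{j=1}^n\Big(1-\frac\sigma j\Big)\quad(n\ge1),\qquad\Lambda_k=\sum_{n=0}^k\ell_n .$$

The weights $\ell_n$ are positive and decreasing. Their generating function is $1+b(1-z)^{\sigma-1}$, whose second term is a discrete fractional integral [11].

For a cycle of $T$ steps, the new probing equation is

$$\sum_{n=0}^k\ell_ne_{k-n}=F_k-F_0,\qquad v_k=\alpha(d+e_k),\qquad d=\frac{F_0}{\Lambda_{T-1}} . \tag{2.4}$$

It determines $e_0=0,e_1,e_2,\dots$ recursively from values of $F$ already computed.

**Remark 1.** Let $F=M\circ\nabla\phi$ satisfy (1.2), where $M$ is strongly monotone with modulus $m_1$ and Lipschitz with constant $m_2>m_1$. Then

$$\|\Delta F-m_1\Delta\nabla\phi\|^2\le\|\Delta F\|^2-m_1^2\|\Delta\nabla\phi\|^2\le(1-m_1^2/m_2^2)\|\Delta F\|^2 .$$

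Hence Assumption A holds with $\varphi=m_1\phi$, $q=(1-m_1^2/m_2^2)^{1/2}$ and $\rho=L$. No convexity of $\phi$ is needed.

## 3. Properties and algorithm

The following estimates are in the spirit of the multiplier method of control theory [12, 13]. With principal powers, put

$$p(\lambda)=\lambda+b\lambda^\sigma,\qquad K(\lambda)=\frac1{p(\lambda)},\qquad K(1-z)=\sum_{n\ge0}h_nz^n .$$

Let $a_k=F_k-F_{k-1}$ for $k\ge1$, and $a_k=0$ for $k\le0$. Taking generating functions in (2.4) gives

$$p(1-z)\sum_ke_kz^k=\sum_ka_kz^k,\qquad\text{that is,}\qquad e_k=\sum_{n\ge0}h_na_{k-n}. \tag{3.1}$$

**Lemma 1.** *If $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, then*

$$\operatorname{Re}p(\lambda)\ge b|\lambda|^\sigma\cos\theta_0,\qquad|p(\lambda)|\ge|\lambda|, \tag{3.2}$$

$$|K(\lambda)|\le\frac{\operatorname{Re}K(\lambda)}{\cos\theta_1}+\frac L\rho\big(\operatorname{Re}K(\lambda)\big)^{1/2}. \tag{3.3}$$

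*Proof.* We have $|\arg\lambda^\sigma|\le\theta_0$ and $\operatorname{Re}(1+b\lambda^{\sigma-1})\ge1$, which give (3.2). Now write $p(\lambda)=b\lambda^\sigma(1+(\lambda/\nu)^{1-\sigma})$.

If $|\lambda/\nu|^{1-\sigma}\le\sin(\theta_1-\theta_0)$, then $|\arg p|\le\theta_1$. Thus $|K|\le\operatorname{Re}K/\cos\theta_1$.

Otherwise (3.2) gives $\operatorname{Re}p\ge c\nu=\rho^2/L^2$. Thus $|K|^2=\operatorname{Re}K/\operatorname{Re}p\le(L/\rho)^2\operatorname{Re}K$. □

In the next two lemmas, $a$ and $r$ are arbitrary sequences in $\mathbb R^N$ that vanish outside $\{1,\dots,T\}$, and $e$ is given by (3.1). Define

$$Q(a,r)=\sum_k\sum_{n\ge0}h_n\langle a_{k-n},r_k\rangle=\sum_{k=1}^T\langle e_k,r_k\rangle .$$

Write $\hat a(z)=\sum_ka_kz^k$ and $\lambda=1-z$, and let $\int$ denote the mean over $|z|=1$. For $0<t<1$ we have $|1-tz|\ge|1-z|/2$. By (3.2), $|K(1-tz)|$ is therefore bounded by a multiple of the integrable function $|1-z|^{-\sigma}$. So the $h_n$ are the Fourier coefficients of $K(1-z)$, and

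$$Q(a,r)=\int K(\lambda)\langle\hat a,\hat r\rangle,\qquad Q(a,a)=\int\operatorname{Re}K(\lambda)\,\|\hat a\|^2, \tag{3.4}$$

with the Hermitian inner product under the integral.

**Lemma 2.** *Suppose that $\|\sum_{k\in I}r_k\|\le q\|\sum_{k\in I}a_k\|$ for every interval $I$ of integers. Then*

$$Q(a,a-r)\ge2\eta\,Q(a,a)-\frac{L^2}{4\eta\rho^2}\sum_k\|r_k\|^2 .$$

*Proof.* The function $p$ is a complete Bernstein function, because $\lambda$ and $\lambda^\sigma$ are. By [14, Theorem 7.3], its reciprocal is a Stieltjes function:

$$K(\lambda)=\frac {A_1}\lambda+A_2+\int_{(0,\infty)}\frac{m(ds)}{\lambda+s}.$$

Here $A_1,A_2\ge0$, and $m$ is a positive measure for which $(1+s)^{-1}$ is integrable. Since $K(\lambda)\to0$ at infinity and $\lambda K(\lambda)\to0$ at zero, $A_1=A_2=0$. Hence $h_n=\int_{(0,\infty)}(1+s)^{-n-1}m(ds)$. Summation under the integral gives

$$h_j=\sum_{n\ge1}w_n(n-j)_+,\qquad w_n=\int_{(0,\infty)}s^2(1+s)^{-n-2}m(ds)\ge0 .$$

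Exactly $(n-|k-k'|)_+$ intervals of $n$ integers contain both $k$ and $k'$. Therefore

$$\begin{aligned}2Q(a,a)&=h_0\sum_k\|a_k\|^2+\sum_{k,k'}h_{|k-k'|}\langle a_k,a_{k'}\rangle\\&=h_0\sum_k\|a_k\|^2+\sum_{n\ge1}w_n\sum_{|I|=n}\Big\|\sum_{k\in I}a_k\Big\|^2 .\end{aligned}$$

The same identity holds for $r$, so $Q(r,r)\le q^2Q(a,a)$. This is the contraction property of Dirichlet forms [15].

By (3.3), (3.4) and the Cauchy–Schwarz inequality,

$$|Q(a,r)|\le\frac q{\cos\theta_1}Q(a,a)+\frac L\rho\,Q(a,a)^{1/2}\Big(\sum_k\|r_k\|^2\Big)^{1/2}.$$

The first coefficient equals $1-3\eta$. Applying $st\le\eta s^2+t^2/(4\eta)$ to the second term finishes the proof. □

**Lemma 3.** *If $\nu T\ge1$, then*

$$\sum_{k=1}^T\|e_k-e_{k-1}\|^2\le\sum_{k=1}^T\|a_k\|^2, \tag{3.5}$$

$$\|e_T\|^2\le2Q(a,a), \tag{3.6}$$

$$\Big\|\sum_{k=1}^Ta_k\Big\|^2\le\frac{132}c(\nu T)^{1-\sigma}Q(a,a). \tag{3.7}$$

*Proof.* The generating function of $e_k-e_{k-1}$ is $\lambda K(\lambda)\hat a$. By (3.2), $|\lambda K(\lambda)|\le1$ for $|z|<1$, so Parseval's identity gives (3.5).

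Let $\tilde e$ equal $e$ on $\{1,\dots,T\}$ and vanish elsewhere. By the first identity in (3.1), and because $e_0=0$,

$$Q(a,a)=\sum_{k=1}^T\langle e_k,e_k-e_{k-1}\rangle+b\int\operatorname{Re}(\lambda^\sigma)\,\|\hat{\tilde e}\|^2\ge\frac12\|e_T\|^2 .$$

This is (3.6).

For (3.7), let $\chi$ be $1/T$ times the convolution of the indicators of $\{0,\dots,T-1\}$ and $\{2-T,\dots,T\}$. Then $\chi_k=1$ for $1\le k\le T$, and

$$|\hat\chi(e^{i\omega})|\le\min\{2T,\ \pi^2/(T\omega^2)\},\qquad|\omega|\le\pi .$$

Using $|\lambda|\le|\omega|$ and splitting the integral at $|\omega|=1/T$, we get

$$\int|\hat\chi|^2|\lambda|^s\le\frac{4+\pi^4}\pi T^{1-s}\le33\,T^{1-s},\qquad0\le s\le2 .$$

By (3.2),

$$\frac1{\operatorname{Re}K}=\frac{|p|^2}{\operatorname{Re}p}\le\frac2c\big(b^{-1}|\lambda|^{2-\sigma}+b|\lambda|^\sigma\big).$$

Consequently

$$\int\frac{|\hat\chi|^2}{\operatorname{Re}K}\le\frac{66}c\big((\nu T)^{\sigma-1}+(\nu T)^{1-\sigma}\big)\le\frac{132}c(\nu T)^{1-\sigma}.$$

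Since $\sum_ka_k=\sum_k\chi_ka_k=\int\overline{\hat\chi}\,\hat a$, the Cauchy–Schwarz inequality and (3.4) give (3.7). □

We choose the cycle length

$$T=\Big\lceil\nu^{-1}(C_0\kappa^2\nu)^{1/\sigma}\Big\rceil,\qquad C_0=\frac{10^6}{c\,\eta^2(1-q)^2}. \tag{3.8}$$

Since $\kappa^2\nu=\rho^2/(c\mu^2)\ge1$, we have $\nu T\ge1$.

**Algorithm 1.** Choose $x_0\in\mathbb R^N$ and $\varepsilon>0$, and take the parameters (2.3) and (3.8). Evaluate $F_0$ and set $\mathrm{tol}=\varepsilon\|F_0\|$.

**Step 1.** Stop if $\|F_0\|\le\mathrm{tol}$. Otherwise put $d=F_0/\Lambda_{T-1}$ and $k=0$.

**Step 2.** Compute $e_k$ and $v_k$ from (2.4).

**Step 3.** Compute $y_k$ and $x_{k+1}$ from (2.1), and evaluate $F_{k+1}$.

**Step 4.** Increase $k$ by one. If $k<T$, return to **Step 2**.

**Step 5.** Replace $x_0$ by a point of least residual among $x_0,\dots,x_T$. Update $F_0$ and return to **Step 1**.

Each cycle uses $2T$ evaluations.

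## 4. Global convergence analysis

Suppose that Assumption A holds, and consider one cycle. Define $e_T$ and $v_T$ by (2.4) as well. For $1\le k\le T$ let

$$a_k=F_k-F_{k-1},\qquad r_k=R(x_k)-R(x_{k-1}),$$

and extend both sequences by zero. Put $Y=\sum_{k=0}^{T-1}\|y_k\|^2$. From (1.2), (1.4) and (2.1),

$$\sum_k\|a_k\|^2\le L^2\tau^2Y,\qquad\sum_k\|r_k\|^2\le\rho^2\tau^2Y,\qquad\mu^2\sum_{k=0}^{T-1}\|v_k\|^2\le Y. \tag{4.1}$$

The first proposition uses a difference of two values of the potential. Such differences appear as merit functions in [16].

**Proposition 1.** *The iterates of a cycle satisfy*

$$\sum_{k=1}^T\langle v_k,G_k-G_{k-1}\rangle\le-L\tau^2Y+L\|v_0\|^2+L\|v_T\|^2 . \tag{4.2}$$

*Proof.* By (2.2), $G$ is $2L$-Lipschitz. Put

$$W_k(x)=\varphi(x+v_k)-\varphi(x),\qquad B(x,v)=\varphi(x+v)-\varphi(x)-\langle G(x),v\rangle .$$

Then $|B(x,v)|\le L\|v\|^2$, and $\nabla W_k$ is $4L$-Lipschitz. By (2.2) and (2.3),

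$$\langle\nabla W_k(x_k),y_k\rangle\ge4L\tau\|y_k\|^2,\qquad\|\nabla W_k(x_k)\|\le2\|y_k\| .$$

Hence $W_k(x_{k+1})-W_k(x_k)\le-2L\tau^2\|y_k\|^2$, that is,

$$\langle v_k,G_{k+1}-G_k\rangle+B(x_{k+1},v_k)-B(x_k,v_k)\le-2L\tau^2\|y_k\|^2 . \tag{4.3}$$

Let $\Delta_k=\|v_{k+1}-v_k\|$. We have $\|G_{k+1}-G_k\|\le2L\tau\|y_k\|\le\frac12\|y_k\|$. Also $\nabla_vB(x_{k+1},v_k)=\nabla W_k(x_{k+1})$, which has norm at most $(2+4L\tau)\|y_k\|\le3\|y_k\|$. Thus

$$\langle v_{k+1}-v_k,G_{k+1}-G_k\rangle+B(x_{k+1},v_{k+1})-B(x_{k+1},v_k)\le\tfrac72\|y_k\|\Delta_k+L\Delta_k^2 . \tag{4.4}$$

By (3.5) and (4.1), $\sum_{k<T}\Delta_k^2\le\alpha^2L^2\tau^2Y$. Moreover $\alpha L\le(1-q)/18=2L\tau/9$. So the right sides of (4.4) sum to at most

$$\big(\tfrac72\alpha L\tau+\alpha^2L^3\tau^2\big)Y\le\big(\tfrac79+\tfrac1{324}\big)L\tau^2Y\le L\tau^2Y .$$

Add (4.3) and (4.4), and sum over $0\le k<T$. The terms in $B$ telescope, and (4.2) follows. □

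**Proposition 2.** *The probes of a cycle satisfy*

$$\sum_{k=0}^{T-1}\|v_k\|^2\le\frac{T}{32}\,\alpha^2\|d\|^2 .$$

*Proof.* Write $Q=Q(a,a)$ and $X=(\nu T)^{1-\sigma}\ge1$. The sums of $a_k$ and $r_k$ over an interval are the increments of $F$ and $R$ between the same two iterates. By (1.4), Lemma 2 therefore applies. Together with (4.1) and (2.3), it gives

$$\begin{aligned}\sum_{k=1}^T\langle v_k,G_k-G_{k-1}\rangle&=\alpha Q(a,a-r)+\alpha\langle d,G_T-G_0\rangle\\&\ge2\eta\alpha Q-\tfrac1{24}L\tau^2Y-2\alpha\|d\|\,\|F_T-F_0\| .\end{aligned}$$

By (3.7),

$$2\alpha\|d\|\,\|F_T-F_0\|\le\eta\alpha Q+\frac{132}{c\eta}\alpha X\|d\|^2 .$$

By (3.6) and $\alpha L=\eta/6$,

$$L\|v_0\|^2+L\|v_T\|^2\le L\alpha^2\big(3\|d\|^2+4Q\big)\le\alpha\|d\|^2+\eta\alpha Q .$$

Insert these three estimates in (4.2). The terms in $Q$ cancel, leaving

$$\tfrac12L\tau^2Y\le\frac{133}{c\eta}\alpha X\|d\|^2 .$$

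Now (4.1) and (2.3) yield

$$\sum_{k<T}\|v_k\|^2\le\frac{25536\,\kappa^2X}{c\eta^2(1-q)^2}\,\alpha^2\|d\|^2\le\frac{C_0\kappa^2X}{32}\,\alpha^2\|d\|^2 .$$

Finally, $C_0\kappa^2X=C_0\kappa^2\nu\,(\nu T)^{-\sigma}\,T\le T$ by (3.8). □

**Theorem 1.** *Let Assumption A hold, let $0<\sigma<1/\beta$, and let $0<\varepsilon\le\frac12$. From any starting point, Algorithm 1 reduces the residual by the factor $\varepsilon$ within*

$$C\Big(\frac L\rho\Big)^2\Big(\frac\rho\mu\Big)^{2/\sigma}\log\frac1\varepsilon$$

*evaluations of $F$, where $C$ depends only on $q$ and $\sigma$.*

*Proof.* Substituting $e_k=v_k/\alpha-d$ in (2.4) gives

$$F_k=\Big(1-\frac{\Lambda_k}{\Lambda_{T-1}}\Big)F_0+E_k,\qquad E_k=\frac1\alpha\sum_{n=0}^k\ell_nv_{k-n}.$$

By Young's convolution inequality and Proposition 2,

$$\sum_{k<T}\|E_k\|^2\le\Lambda_{T-1}^2\frac T{32}\|d\|^2=\frac T{32}\|F_0\|^2 .$$

At least $T/2$ indices $k<T$ satisfy $k+1\ge T/2$. For one of them, $\|E_k\|\le\frac14\|F_0\|$. Since the weights decrease, this index also satisfies

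$$1\ge\frac{\Lambda_k}{\Lambda_{T-1}}\ge\frac{k+1}T\ge\frac12 .$$

Thus $\|F_k\|\le\frac34\|F_0\|$. At most $\lceil\log(1/\varepsilon)/\log(4/3)\rceil$ cycles are needed, and (3.8) gives the stated bound. □

If the Jacobian is uniformly continuous, a pointwise bound on its skew-symmetric part can replace the global decomposition.

**Corollary 1.** *Let $F\in C^1$ and $0<q<1$. Suppose that, for every $x$, the singular values of $J(x)$ lie in $[\mu,L]$ and $\frac12\|J(x)-J(x)^T\|\le q\mu$. Let $r_0>0$ be such that $\|J(x)-J(y)\|\le(1-q)\mu/4$ whenever $\|x-y\|\le r_0$.*

*Then a method that is given these constants reduces the residual by the factor $\varepsilon\le\frac12$ within $n_0+C\kappa^2\log(1/\varepsilon)$ evaluations of $F$. Here $C$ depends only on $q$, and $n_0$ only on $q$, $\kappa$ and $\|F(x_0)\|/(\mu r_0)$.*

*Proof.* At the current point $x$, put $\varphi(y)=\frac12\langle y,J(x)y\rangle$. On the ball of radius $r_0$ about $x$, conditions (1.2) and (1.4) hold with the constants

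$$\mu'=\rho'=\frac{3+q}4\mu,\qquad L'=L,\qquad q'=\frac{1+3q}{3+q}<1 .$$

Fix an admissible $\sigma$ depending only on $q$. For $0<t\le1$, run one cycle with these constants on the map $F-(1-t)F(x)$, starting from $x$.

Since $F$ is globally $L$-Lipschitz, induction in (2.1) and (2.4) places all the points $x_k$, $x_k+v_k$ and $x_{k+1}+v_k$ within distance $\Omega t\|F(x)\|/\mu$ of $x$. Here $\Omega$ depends only on $q$ and $\kappa$. The proofs above use Assumption A only on the convex hull of these points.

Take $t=\min\{1,\mu r_0/(\Omega\|F(x)\|)\}$. The cycle then returns $x^+$ with $\|F(x^+)-(1-t)F(x)\|\le\frac34t\|F(x)\|$, so

$$\|F(x^+)\|\le(1-t/4)\|F(x)\| .$$

While $t<1$, each cycle lowers the residual by at least $\mu r_0/(4\Omega)$. Afterwards each cycle multiplies it by at most $3/4$. Each cycle costs $O_q(\kappa^2)$ evaluations. □

## 5. Worst-case examples

In this section a method may be randomized and may use any measurable rule to choose its points. It starts at $0$, makes at most $n$ evaluations, and outputs a point. The next lemma reduces such methods to polynomials, following [7, 8, 17].

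**Lemma 4.** *Let $E\subset\mathbb C$ be compact and let $\gamma\ge0$. Suppose that $|P(0)|\le e^{n\gamma}\max_E|P|$ for all real polynomials $P$ of degree at most $n$. Let $N=8(n+1)(n+2)^2$.*

*For every method there is an affine map $F$ on $\mathbb R^N$, with $\|F(0)\|=1$ and with a normal Jacobian whose eigenvalues lie in $E$ or its complex conjugate, such that the output $x$ satisfies*

$$\|F(x)\|\ge e^{-n\gamma}/\sqrt2$$

*with probability at least $\frac12$.*

*Proof.* By separation, the functional $P\mapsto e^{-n\gamma}P(0)$ lies in the convex hull of the functionals $P\mapsto\operatorname{Re}(\zeta P(\lambda))$, where $|\zeta|=1$ and $\lambda\in E$. Carathéodory's theorem gives points $\lambda_1,\dots,\lambda_{n+2}\in E$ and weights $w_j\ge0$ with sum one such that

$$\sum_jw_j|P(\lambda_j)|^2\ge e^{-2n\gamma}P(0)^2 \tag{5.1}$$

for all these polynomials.

Put $D=4(n+1)(n+2)$, and identify $\mathbb R^N$ with $(\mathbb C^D)^{n+2}$. Let $A$ multiply the $j$th factor by $\lambda_j$. Let $u=(\sqrt{w_j}\,\iota)_j$, where $\iota$ is a fixed unit vector of $\mathbb C^D$. For a Haar-distributed orthogonal matrix $U$, set

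$$F(x)=U^T(AUx-u).$$

We generate $U$ as the method runs. At each stage, $U$ has been fixed on a subspace $V$ and is uniformly distributed among its orthogonal extensions. Let $g_1,\dots,g_{n+1}$ be independent standard Gaussian vectors.

If the $i$th point $x$ is not in $V$, map its normalized component orthogonal to $V$ to the normalized component of $g_i$ orthogonal to $UV$. Then sample $U^T(AUx-u)$ from its conditional distribution, and enlarge $V$ accordingly. Treat the output as point number $n+1$.

Let $Z_j\subset\mathbb C^D$ be the complex span of the $j$th components of $g_1,\dots,g_{n+1}$. The space $Z=\prod_jZ_j$ is invariant under $A$. By induction, after $i$ evaluations,

$$UV\subset\operatorname{span}\{u,Au,\dots,A^{i-1}u\}+Z .$$

So the output satisfies $u-AUx\in P(A)u+Z$ for a real polynomial $P$ of degree at most $n$ with $P(0)=1$. Hence

$$\|F(x)\|^2\ge\sum_jw_j|P(\lambda_j)|^2\operatorname{dist}(\iota,Z_j)^2 .$$

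The squared length of the projection of $\iota$ on $Z_j$ has mean $(n+1)/D$. By Markov's inequality and a union bound, all the squared distances are at least $\frac12$ with probability at least $\frac12$. Now apply (5.1). By averaging, some fixed $U$ has the required property. □

**Lemma 5.** *Let $\kappa\ge2$, $\mu\le\rho\le L$, and*

$$E=\{\lambda:\ \mu\le|\lambda|\le L,\ |\operatorname{Im}\lambda|\le\min(q|\lambda|,\rho)\}.$$

*Then the hypothesis of Lemma 4 holds for every $n$, with $\gamma=8(\rho/L)(4\mu/\rho)^\beta$.*

*Proof.* Normalize $P$ so that $\max_E|P|=1$. The function $g=\log^+|P|$ is subharmonic and vanishes on $E$. The maximum $M(t)=\max_{|z|=t}g(z)$ is nondecreasing in $t$.

The set $E$ contains $[-L,-\mu]\cup[\mu,L]$. Bernstein's lemma [18, Theorem 5.5.7] bounds $g$ by $n$ times the Green's function of the complement of these intervals:

$$g(z)\le\frac n2\log\Big|\xi+\sqrt{\xi^2-1}\Big|,\qquad\xi=\frac{2z^2-L^2-\mu^2}{L^2-\mu^2},$$

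where the root is chosen to make the modulus at least one. For $|z|\le\rho$ we have $|\xi+1|\le s:=16\rho^2/(3L^2)$. Therefore

$$M(\rho)\le\frac n2\operatorname{arccosh}(1+s)\le\frac n2\sqrt{2s}\le\frac{2n\rho}L . \tag{5.2}$$

If $\rho\le4\mu$, this already gives $g(0)\le n\gamma$.

Let $\rho>4\mu$. The part of the annulus $\mu<|z|<\rho$ outside $E$ consists of the two sectors $z=\pm ite^{i\psi}$, with $\mu<t<\rho$ and $|\psi|<\theta$.

On the right half of the unit disc, $H(\zeta)=\frac4\pi\operatorname{Re}\arctan\zeta$ is harmonic and satisfies $0\le H(\zeta)\le2|\zeta|$. It equals one on the open semicircle. Since $\beta\theta=\pi/2$, the maximum principle on each sector gives

$$g(z)\le M(\rho)H\big((t/\rho)^\beta e^{i\beta\psi}\big)+M(\mu)H\big((\mu/t)^\beta e^{-i\beta\psi}\big).$$

Taking $t=4\mu$ and using $\beta>1$, we obtain

$$M(\mu)\le M(4\mu)\le2(4\mu/\rho)^\beta M(\rho)+\tfrac12M(\mu).$$

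With (5.2), this gives $g(0)\le M(\mu)\le n\gamma$. □

**Theorem 2.** *Let $\kappa\ge2$ and $0<\varepsilon\le\frac12$. Suppose that a method uses at most $n$ evaluations and reduces the residual by the factor $\varepsilon$ with probability greater than $\frac12$, for every $N$ and every $F$ satisfying Assumption A. Then*

$$n\ge\frac1{16}\,\frac L\rho\Big(\frac\rho{4\mu}\Big)^\beta\log\frac1\varepsilon .$$

*Proof.* Take the affine map given by Lemmas 4 and 5, and let $R(x)=\frac12(J-J^T)x$. Then $F-R$ is a gradient. Since $J$ is normal with eigenvalues in $E$, conditions (1.2) and (1.4) hold.

The method can succeed only if $e^{-n\gamma}/\sqrt2\le\varepsilon$. This implies $n\gamma\ge\frac12\log(1/\varepsilon)$. □

Theorem 1 with $\sigma=1/\beta'$ and Theorem 2 prove (1.5). The threshold now follows.

**Theorem 3.** *Let $0<\mu\le L$ and $\delta\ge0$. Consider the maps $F=\nabla\varphi+R$ that satisfy (1.2), where $R$ is $\delta$-Lipschitz.*

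*(i) If $\delta<\mu$, Algorithm 1 reduces the residual by the factor $\varepsilon\le\frac12$ within $C\kappa^2\log(1/\varepsilon)$ evaluations, where $C$ depends only on $\delta/\mu$.*

*(ii) If $\delta\ge\mu$, then for every $n$ and every method with $n$ evaluations there is such a map, in dimension $8(n+1)(n+2)^2$, for which the output satisfies $\|F(x)\|\ge\|F(0)\|/\sqrt2>0$ with probability at least $\frac12$.*

*Proof.* For (i), apply Theorem 1 with $q=\max\{\delta/\mu,\frac12\}$, $\rho=\mu$ and $\sigma=1/(2\beta)$.

For (ii), apply Lemma 4 to the circle $E=\{|\lambda|=\mu\}$. The maximum principle allows $\gamma=0$. The resulting Jacobian is $\mu$ times an orthogonal matrix, so we may take $\varphi=0$ and $R=F$. □

**Remark 2.** The maps in (ii) are affine and satisfy $\frac12\|J-J^T\|\le\mu$. Thus the condition $q<1$ in Corollary 1 is also sharp.

## 6. Conclusions

Consider bi-Lipschitz systems that differ from a gradient by a $\delta$-Lipschitz remainder. They can be solved from values of $F$ at a dimension-independent cost exactly when $\delta<\mu$, and in that range the cost is $O_{\delta/\mu}(\kappa^2\log(1/\varepsilon))$. The same method solves strongly monotone Lipschitz distortions of bi-Lipschitz gradient maps at a cost polynomial in $\kappa$, with an exponent that depends on the distortion.

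We have not closed the factor of two between the exponents in (1.5). We also do not know whether the continuity hypothesis in Corollary 1 can be dropped. The results concern evaluation counts only: Algorithm 1 stores a whole cycle, its constants are large, and it has not been tested numerically.
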